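# Payoff-Based Learning in Stochastic Games with Long-Run Average Payoffs without Ergodicity: Two Players versus Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for learning in stochastic games with long-run average payoffs usually rest on ergodicity and on a structural hypothesis, such as zero-sum rewards or variational stability. We ask what remains when both are dropped and each player observes only the states, her own actions and her own rewards. The answer depends on the number of players. We prove that every finite two-player game has an initial state from which an exact Nash equilibrium exists in strategies that use only the history of states. We then give a payoff-based algorithm for two players who know the state and action sets, know their own index, and share a clock. If both use it, then in every finite game, with probability one, the strategies in use at stage $t$ form an $O(t^{-1/2}\log^3 t)$-equilibrium from the current state, except at $O(T/\log T)$ of the first $T$ stages. These strategies need not be stationary. The algorithm signals through actions and is not claimed to be computationally efficient. For three players, we construct a six-state game in which payoff-based strategies admit no $\varepsilon$-equilibrium with $\varepsilon<1/18$ from any initial state.

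## 1 Introduction

In a stochastic game, introduced by Shapley [1], the players' actions determine both their current rewards and the law of the next state. When the interaction is frequent and has no natural end, a natural objective is the long-run average reward [2]. This criterion is hard to analyze because the payoff can be a discontinuous function of the policies. In the Big Match [3], for example, one of the players has no nearly optimal stationary policy.

Zhang and Mu [4] ask whether players can learn an equilibrium for this criterion from their own rewards. They analyze a payoff-based policy gradient method under two hypotheses: all stationary profiles mix uniformly fast, and the equilibria satisfy a global stability condition. They leave open convergence rates and wider classes of games. The other guarantees that we know for average payoffs also restrict the game, for instance to zero-sum games of finite diameter [5] or to games with independent chains [6, 7]. For discounted payoffs there are payoff-based methods for zero-sum and identical-interest games [8, 9, 10]. For repeated normal-form games there are methods based on regret testing [11, 12].

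Without ergodicity, a learner may make irreversible moves before she understands the game. The reasonable target is therefore an equilibrium from the state that the play has reached. It is not clear that such a target exists. Thuijsman and Vrieze [13] for two players, and Vieille [14] for any number, proved that $\varepsilon$-equilibria exist from some initial state; see [15] for recent work on equilibrium existence. The strategies in [13, 14] detect deviations by observing the opponents' actions. When actions are unobserved, Flesch, Thuijsman and Vrieze [16] showed that $\varepsilon$-equilibria can fail to exist from a prescribed initial state, even with two players. This leaves open whether some state always supports an equilibrium that payoff-based players can implement and find.

We settle this question for every number of players. Our contributions are as follows.

1. Every finite two-player game has a nonempty set of initial states from which an **exact** equilibrium exists in strategies that observe only the states (Theorem 5.1). Compared with [13], this removes both the observation of actions and the error $\varepsilon$.
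2. We give one payoff-based algorithm that, when both players use it, learns equilibrium strategies in **every** finite two-player game (Theorem 5.2). Almost surely, the Nash gap from the current state is $O(t^{-1/2}\log^3t)$ outside a set of stages of density zero. The players need only the state and action sets, their own index and a common clock.
3. Both statements fail for three or more players. In an explicit game, every payoff-based profile has Nash gap at least $1/18$ at **every** state (Theorem 5.3).

The main tool converts a discounted equilibrium into an average-payoff equilibrium. Discounting is well known to be equivalent to restarting the game at random. We restart deterministically, after every $K$ plays at each state. An exact cancellation then shows that a deviator gains nothing by changing the frequencies of the states.

Several ingredients come from earlier work. Replacing random transitions by counters is the idea of rotor walks [17]. Lemma 3.1 is essentially due to Solan [18], and Lemma 3.2 adapts the easy-initial-state argument of [13, 19]. Our alarm is a review test in the spirit of Radner [20]. Using actions as messages is standard in uncoupled learning [21].

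Section 2 sets up the model. Section 3 gives two properties of discounted payoffs. Section 4 constructs the strategies and the algorithm. Section 5 states the main results, and Section 6 discusses their limits. Proofs are in the appendix.

## 2 Problem Setup and Preliminaries

A stochastic game $\mathcal G=(S,N,(A_i)_{i\in N},P,(r_i)_{i\in N})$ has finite sets of states, players and actions. Let $A=\prod_iA_i$. At stage $t=0,1,\dots$, the players observe the state $s^t$ and simultaneously choose a joint action $a^t\in A$. The next state has law $P(\cdot\mid s^t,a^t)$. Player $i$ receives a reward $\tilde r_i^t\in[0,1]$, possibly random, with conditional mean $r_i^t=r_i(s^t,a^t)$. We extend $P$ and $r_i$ multilinearly to mixed actions. We make no assumption on $P$.

**Definition 2.1 (Strategies).** A strategy maps histories to mixed actions. It is *payoff-based* if it uses only the states and the player's own actions and rewards. It is *state-based* if it uses only the history of states. It is a *stationary policy* if it uses only the current state.

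For an initial state $s$ and a profile $\sigma$, put
$$
\bar r_i^{\,T}=\frac1T\sum_{t<T}r_i^t,\qquad
V_i(s,\sigma)=\mathbb E\Big[\liminf_{T\to\infty}\bar r_i^{\,T}\Big],\qquad
V_i^+(s,\sigma)=\mathbb E\Big[\limsup_{T\to\infty}\bar r_i^{\,T}\Big].
$$
By the martingale strong law, using $\tilde r_i^t$ in place of $r_i^t$ would not change these payoffs.

**Definition 2.2 (Nash gap).** Let
$$
\operatorname{Gap}(s,\sigma)=\max_{i\in N}\ \sup_{\tau_i}\ \big[V_i^+(s,\tau_i,\sigma_{-i})-V_i(s,\sigma)\big],
$$
where $\tau_i$ ranges over all strategies, including those that observe every past action and reward. The profile is an *$\varepsilon$-equilibrium from $s$* if its gap is at most $\varepsilon$, and an *exact equilibrium from $s$* if its gap is zero.

For $\lambda\in(0,1)$ and a stationary profile $\pi$, the discounted payoff is
$$
u_i^\lambda(s;\pi)=\mathbb E\sum_{t\ge0}\lambda(1-\lambda)^t r_i^t .
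$$
We use the following classical facts. They also hold when the action sets depend on the state.

- A discounted two-player zero-sum game has a value, and each player has a stationary policy that is optimal from every state [1].
- A discounted game has a stationary profile that is an equilibrium from every state [22].
- Against stationary $\pi_{-i}$, the discounted best-reply value $w$ of player $i$ is attained by a stationary policy and satisfies the Bellman equation [23]
$$
w(s)=\max_{a_i}\Big\{\lambda r_i(s,a_i,\pi_{-i}(s))+(1-\lambda)\sum_{s'}P(s'\mid s,a_i,\pi_{-i}(s))\,w(s')\Big\}.\tag{2.1}
$$

A set of states is *closed* if no joint action can leave it. A *closed class* is a minimal nonempty closed set. Constants in $O(\cdot)$ depend only on $\mathcal G$. Until Example 5.1 there are two players, and $x,y$ denote stationary policies of players 1 and 2.

## 3 Properties of Discounted Payoff Functions

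Without a mixing bound, small absolute errors in $P$ can change long-run payoffs drastically. Small relative errors cannot. Call a game $\hat{\mathcal G}$ with the same states and actions *$\eta$-close* to $\mathcal G$ if, entrywise,
$$
|\hat r_i-r_i|\le\eta,\qquad e^{-\eta}P\le\hat P\le e^{\eta}P .
$$
Hats denote quantities computed in $\hat{\mathcal G}$.

**Lemma 3.1.** If $\hat{\mathcal G}$ is $\eta$-close to $\mathcal G$, then for all $\lambda,i,s$ and all stationary profiles $\pi$,
$$
|\hat u_i^\lambda(s;\pi)-u_i^\lambda(s;\pi)|\le\eta+e^{2|S|\eta}-1 .
$$

Next we find a set in which player 1 is both able and willing to keep the play. For $C\subseteq S$ and $s\in C$, let
$$
B_C(s)=\{a_1\in A_1:\ P(C\mid s,a_1,a_2)=1\text{ for all }a_2\in A_2\}.
$$

**Definition 3.1 (Territory).** A nonempty set $C\subseteq S$ is a *territory* if every $B_C(s)$, $s\in C$, is nonempty, and uniform play on $B_C(s)\times A_2$ induces an irreducible chain on $C$. We write $\mathcal G_C$ for the game on $C$ in which player 1 is restricted to $B_C$.

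Let $v^\lambda$ and $v_C^\lambda$ be the discounted values of $\mathcal G$ and $\mathcal G_C$ when player 1 maximizes $r_1$ and player 2 minimizes it. Put
$$
M=\inf_{\mu\in(0,1)}\ \max_{s\in S}v^\mu(s).
$$
We will see that player 2 can hold player 1 to nearly $M$ from every state. Inside a suitable territory, player 1 secures this level.

**Lemma 3.2.** There are a territory $C$ and a constant $c$ such that $v_C^\lambda(s)\ge M-c\lambda$ for all $s\in C$ and $\lambda\in(0,1)$.

## 4 The Learning Framework

### 4.1 Strategies with deterministic restarts

A *plan* consists of:

- a territory $C$ and a *base state* $s^*\in C$;
- a stationary profile $(x,y)$ of $\mathcal G_C$ in which $y$ has full support at every state;
- a stationary policy $y^\circ$ on $S$ and a discount rate $\mu\in(0,1)$;
- positive integers $K$ and $L$.

A plan defines a pair of state-based strategies. Both players keep a counter $m(s)\in\{0,\dots,K\}$ for each $s\in C$, initially zero, and obey three rules.

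1. **Returns.** During a *return*, player 1 randomizes uniformly on $B_C(s)$ and player 2 on $A_2$. A return that starts at stage $t$ consists of the stages $t,\dots,t'-1$, where $t'$ is the first stage after $t$ with $s^{t'}=s^*$. Play begins with a return.
2. **Ordinary stages.** Suppose that no return is in progress and the state is $s$. If $m(s)<K$, the stage is *ordinary*: the players use $(x(s),y(s))$ and increase $m(s)$ by one. If $m(s)=K$, they reset $m(s)$ to zero and start a return at this stage.
3. **Alarm.** Let $J$ be the number of returns started, and $D$ the number of return stages played, before the current stage. If the state is outside $C$ or $D>LJ$, the *alarm* is raised and overrides the other rules forever. Player 1 then uses $x$, extended arbitrarily outside $C$, and player 2 uses $y^\circ$.

A *position* consists of the state and all this bookkeeping at the beginning of a stage. It is *calm* if the state is in $C$, the alarm has not been raised, and $D\le LJ/2$. An initial position in $C$ is calm.

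Put $\lambda=1/(K+1)$ and $u_i=u_i^\lambda(\cdot\,;x,y)$. Let $w_1,w_2$ be the $\lambda$-discounted best-reply values against $y$ and $x$ in $\mathcal G_C$. Let $w^\circ$ be player 1's $\mu$-discounted best-reply value against $y^\circ$ in $\mathcal G$. Define
$$
g_i=u_i(s^*),\qquad U_1=\max\Big\{w_1(s^*),\ \max_{s\in S}w^\circ(s)\Big\},\qquad U_2=\max_{s\in C}w_2(s).
$$

**Proposition 4.1.** There is $c>0$, depending only on $\mathcal G$, such that the following hold for every plan and every calm starting position, with $\rho=4e^{-L/c}$.

(a) If nobody deviates, the alarm is raised with probability at most $\rho$. On the event that it is never raised, almost surely every limit point of $\bar r_i^{\,T}$ is within $L/K$ of $g_i$. From an initial position in $C$, all positions are calm with probability at least $1-\rho$.

(b) Under any unilateral deviation of player $i$, almost surely $\limsup_T\bar r_i^{\,T}\le U_i+L/K$.

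Consequently, the Nash gap at a calm position is at most $\max_i(U_i-g_i)+2L/K+\rho$.

### 4.2 Computing a plan from an estimated game

Given a game $\hat{\mathcal G}$ and integers $K,L$, let $\lambda=1/(K+1)$. Define $\operatorname{Plan}(\hat{\mathcal G},K,L)$ as follows, making all choices by a fixed deterministic rule.

1. Choose a territory $C$ that maximizes $\min_{s\in C}\hat v_C^\lambda(s)$.
2. Choose a stationary $\lambda$-discounted equilibrium $(x,y')$ of $\hat{\mathcal G}_C$. Set $y=(1-\lambda^2)y'+\lambda^2\operatorname{Unif}(A_2)$.
3. Choose $s^*\in C$ that maximizes $\hat u_2^\lambda(s;x,y')$.
4. Choose $\mu$ with $\max_s\hat v^\mu(s)\le\hat M+\lambda$. Let $y^\circ$ be optimal for player 2 in the corresponding $\mu$-discounted zero-sum game.

The two players are treated differently. Player 1 obtains her best territory, and player 2 obtains her best base state within it.

**Lemma 4.2.** Let $\hat{\mathcal G}$ be $\eta$-close to $\mathcal G$, with $0\le\eta\le1$. Then $\operatorname{Plan}(\hat{\mathcal G},K,L)$ is a plan for $\mathcal G$. When evaluated in $\mathcal G$, it satisfies $\max_i(U_i-g_i)=O(\eta+1/K)$.

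### 4.3 A distributed learning algorithm

The players know $S,A_1,A_2$, with common orderings, and their own index. They start at the same stage.

A *run* is a block of consecutive stages with a schedule: at successive visits to each state within the run, the scheduled joint action cycles through $A$. Both players can compute the schedule from the states. Let $e_s$ be the unit vector of state $s$, and write
$$
o_j^t=(e_{s^{t+1}},\tilde r_j^t),\qquad q_j(s,a)=\big(P(\cdot\mid s,a),\,r_j(s,a)\big)
$$
for player $j$'s observation and its mean. In a given run, let $n(s,a)$ count the stages with state $s$ and scheduled action $a$. Let $Y_j(s,a)$ be the sum of $o_j^t$ over these stages.

> **Algorithm 1.** In period $k=1,2,\dots$, the players carry out three phases.
>
> **Exploration.** Both follow the schedule for one run of length $\lceil2^k/k\rceil$. Let $\hat S$ be the set of states visited in this run. Player $j$ computes $\hat q_j=Y_j/n$ on $\hat S\times A$ and rounds its reward coordinate to $k$ binary digits. This gives a common kernel $\hat P$ and a private table $\hat r_j$.
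>
> **Signalling.** One bit is sent in one run of length $k^2$. The receiver $j$ follows the schedule. The sender follows the schedule to send 0, and always plays her first action to send 1. The receiver decodes 1 exactly when, for some $(s,a)$,
> $$\|Y_j(s,a)-n(s,a)\,\hat q_j(s,a)\|_\infty>2k^{3/2}.$$
> Each player in turn first sends the bit 1, as a greeting. Each then sends the greeting bit that she decoded, followed by her reward table, padded to $k|S||A|$ bits.
>
> **Play.** For $2^k$ stages, each player acts as follows.
>
> 1. If she decoded the greeting as 0, she plays her *solo policy*. This is a deterministic stationary policy with the highest average reward among those with a single recurrent class, computed from her estimates with the opponent's action fixed to the first one.
> 2. If she decoded 1 but the opponent reports 0, she computes the opponent's solo policy. At each state she plays an action that maximizes her estimated one-stage reward against it.
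> 3. Otherwise, she computes $\operatorname{Plan}(\hat{\mathcal G},\lceil2^{k/2}/k\rceil,k^2)$ for the estimated game $\hat{\mathcal G}$ on $\hat S$. She randomizes uniformly until the state is in the territory, and then follows the plan.
>
> If an instruction is undefined, the player randomizes uniformly until the period ends.

All phases have deterministic lengths, so the players remain synchronized. Cases 1 and 2 cover games in which messages cannot pass in both directions. We say that player $i$ *influences* player $j\ne i$ on a set $W$ if $q_j(s,a_i,a_j)$ depends on $a_i$ for some $s\in W$ and some $a_j$.

**Lemma 4.3.** Suppose that both players use Algorithm 1. Almost surely, the play enters a closed class $S^*$, and the following hold in all sufficiently late periods $k$.

(a) We have $\hat S=S^*$, and $(\hat P,\hat r_1,\hat r_2)$ is $O(k2^{-k/2})$-close to the restriction of $\mathcal G$ to $S^*$.

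(b) If $i$ influences $j$ on $S^*$, then $j$ decodes every bit from $i$ correctly. Otherwise she decodes only zeros.

## 5 Convergence Analysis and Results

We first show that two players always have an equilibrium that requires no observation of actions.

**Theorem 5.1 (Existence without monitoring).** Every finite two-player stochastic game has a nonempty set $C\subseteq S$, a vector $g\in[0,1]^2$ and a state-based profile $\sigma$ with the following properties from every initial state $s\in C$.

(a) Under $\sigma$, almost surely $\bar r_i^{\,T}\to g_i$ for both players.

(b) Under any unilateral deviation of player $i$, almost surely $\limsup_T\bar r_i^{\,T}\le g_i$.

(c) For every $\varepsilon>0$ there is $T_0$ such that $\mathbb E[\bar r_i^{\,T}]\le g_i+\varepsilon$ for all $T\ge T_0$ and all unilateral deviations of player $i$.

In particular, $\operatorname{Gap}(s,\sigma)=0$.

Conditions (a) and (c) imply that $\sigma$ is also a uniform equilibrium.

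For a stage $t$ of a play phase, let $\sigma^t$ be the pair of strategies being executed, continued from their current position as if the phase never ended. It is the analogue of the current policy profile of a policy gradient method.

**Theorem 5.2 (Learning in every two-player game).** Suppose that both players use Algorithm 1 in a finite two-player stochastic game, from any initial state. Almost surely there is a set $\mathcal T$ of play-phase stages with the following properties.

(a) For all large $T$, only $O(T/\log T)$ of the first $T$ stages lie outside $\mathcal T$.

(b) For $t\in\mathcal T$,
$$
\operatorname{Gap}(s^t,\sigma^t)=O\big(t^{-1/2}\log^3t\big).
$$

(c) For $t\in\mathcal T$ in period $k$, the average reward that player $i$ actually receives in the play phase of that period is $V_i(s^t,\sigma^t)+O(k^{-1/2})$.

The construction has two choices to give away, the territory and the base state. The next example shows that no construction can serve three players in every game.

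**Example 5.1.** There are three players, each with actions $\{0,1\}$. The six states are the ordered pairs $(i,j)$ of distinct players. At $(i,j)$, player $i$ is the *host*, player $j$ is the *guest*, and the remaining player $l$ is the *outsider*. The rewards are deterministic:
$$
r_i=\frac{3+a_i}{4},\qquad r_j=\frac14,\qquad r_l=0 .
$$
The next state is also deterministic:

| | $a_j=0$ | $a_j=1$ |
|---|---|---|
| $a_i=0$ | $(i,j)$ | $(i,l)$ |
| $a_i=1$ | $(i,j)$ | $(j,i)$ |

Every state can be reached from every other. The host prefers action 1, and a guest who catches her playing it becomes the new host. An unsuccessful attempt hands the guest's place to the outsider, who need not give it back.

**Theorem 5.3 (Impossibility for three players).** In Example 5.1, for every initial state $s$ and every payoff-based profile $\sigma$,
$$
\max_i\sup_{\tau_i}\big[V_i(s,\tau_i,\sigma_{-i})-V_i(s,\sigma)\big]\ge\frac1{18}
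$$
and
$$
\liminf_{T\to\infty}\ \max_i\sup_{\tau_i}\Big(\mathbb E_{s,\tau_i,\sigma_{-i}}[\bar r_i^{\,T}]-\mathbb E_{s,\sigma}[\bar r_i^{\,T}]\Big)\ge\frac1{18}.
$$
Both bounds hold with $\tau_i$ restricted to payoff-based strategies. They remain true if the players' private randomizations are arbitrarily correlated.

In particular, $\operatorname{Gap}(s,\sigma)\ge1/18$. Adding players who affect nothing gives the following consequence.

**Corollary 5.4.** For every number of players greater than two, there is a finite game in which any sequence of states $s^t$ and payoff-based profiles $\sigma^t$, however generated, satisfies $\operatorname{Gap}(s^t,\sigma^t)\ge1/18$ for all $t$.

## 6 Discussion

For two players, neither ergodicity nor a stability condition is needed to learn equilibrium strategies from payoffs. For three or more players some hypothesis is unavoidable, because there may be no equilibrium to learn at any state. The obstruction needs both average payoffs and unobserved actions, since it disappears with discounting [22] and with observed actions [14].

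Theorem 5.2 concerns the current strategies in self-play. It does not say that the learning rule, with its future exploration and messages, is itself an equilibrium. Its constants depend on the game, and its bounds apply after a random finite time. The algorithm estimates a model and solves discounted games, so it is not a gradient method and we claim no efficient implementation. Its rate is not directly comparable with the $\tilde O(t^{-1/4})$ rate of [9], which covers every stage and uses no signalling, but applies to discounted zero-sum games with bounded hitting times.

We do not know whether stationary policies always suffice for an $\varepsilon$-equilibrium from some state of a two-player game. It would also be useful to characterize the transition laws for which Theorem 5.1 extends to more players.

## Appendix A Proof of Section 3

**Proof of Lemma 3.1.** Restrict attention to the states reachable from $s$ under $\pi$. They are the same in both games. Let $P_\pi$ be the induced transition matrix. The discounted occupation measure $d=\sum_t\lambda(1-\lambda)^te_sP_\pi^t$ is the invariant law of the irreducible matrix
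$$
Q(z,z')=\lambda\mathbf 1\{z'=s\}+(1-\lambda)P_\pi(z,z').
$$
By the Markov chain tree theorem [24, Chapter 6], $d(z)$ is proportional to the sum, over spanning trees directed towards $z$, of the product of the entries of $Q$ along the edges.

Each entry of $\hat Q$ is within a factor $e^{\pm\eta}$ of the corresponding entry of $Q$, and a tree has fewer than $|S|$ edges. Hence $\hat d\le e^{2|S|\eta}d$. The total variation distance between $d$ and $\hat d$ is therefore at most $e^{2|S|\eta}-1$. The claim follows because $u_i^\lambda(s;\pi)=\sum_zd(z)r_i(z,\pi(z))$ and rewards lie in $[0,1]$. ∎

**Proof of Lemma 3.2.** Let $x_\lambda$ be optimal for player 1 in the $\lambda$-discounted zero-sum game. Put $M_\lambda=\max_sv^\lambda(s)\ge M$ and $h_\lambda=(v^\lambda-M_\lambda)/\lambda\le0$. The Bellman equation for player 2 against $x_\lambda$ gives, for all $s$ and $a_2$,
$$
r_1(s,x_\lambda(s),a_2)+(1-\lambda)\sum_{s'}P(s'\mid s,x_\lambda(s),a_2)\,h_\lambda(s')\ \ge\ M+h_\lambda(s).\tag{A.1}
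$$
Choose a sequence $\lambda\to0$ along which $x_\lambda\to x$, each $h_\lambda(s)$ converges to some $h(s)\in[-\infty,0]$, and one fixed state maximizes $v^\lambda$. Then $C_0=\{s:h(s)>-\infty\}$ is nonempty.

For $s\in C_0$, the right side of (A.1) is bounded below. Since $h_\lambda\le0$, this forces $P(C_0\mid s,x(s),a_2)=1$ for all $a_2$. Dropping the nonpositive terms with $s'\notin C_0$ and passing to the limit gives
$$
r_1(s,x(s),a_2)+\sum_{s'\in C_0}P(s'\mid s,x(s),a_2)\,h(s')\ \ge\ M+h(s).\tag{A.2}
$$

Let $C$ be a recurrent class in $C_0$ of the chain induced by $x$ and uniform play of player 2. Then $x(s)$ is supported in $B_C(s)$ for $s\in C$. Uniform play on $B_C\times A_2$ allows every transition of this chain, so $C$ is a territory.

If player 1 uses $x$ from a state of $C$, then (A.2) shows that her discounted payoff against any strategy is at least
$$
M+\mathbb E\sum_t\lambda(1-\lambda)^t\big(h(s^t)-h(s^{t+1})\big)
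=M+\lambda\Big(h(s^0)-\mathbb E\sum_t\lambda(1-\lambda)^th(s^{t+1})\Big).
$$
Take $c=\max_Ch-\min_Ch$. ∎

## Appendix B Proof of Section 4

**Proof of Proposition 4.1.** Let $\theta\le\infty$ be the stage at which the alarm is raised.

*Step 1: a pathwise identity.* Start from an initial position in $C$. Let $w:C\to[0,1]$, extended by zero to $S$. At the beginning of stage $t\le\theta$, define
$$
\Phi_t=Kw(z^t)+\sum_{s\in C}m(s)\big(w(s^*)-w(s)\big).
$$
Here $z^t=s^*$ if $t=0$ or if an earlier return is unfinished, and $z^t=s^t$ otherwise. Note that $|\Phi_t|\le(|S|+1)K$.

When the counter at $s$ triggers a return, the first term changes by $K(w(s^*)-w(s))$ and the second by the opposite amount. Continuing or finishing a return changes neither term. Thus $\Phi_{t+1}=\Phi_t$ at every return stage. At an ordinary stage,
$$
r_i^t+\Phi_{t+1}-\Phi_t=w(s^*)+\xi_t,\qquad \xi_t:=r_i^t+Kw(s^{t+1})-(K+1)w(s^t).\tag{B.1}
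$$
Set $\xi_t=0$ at all other stages, so that $|\xi_t|\le K+1$.

Every return after the first uses up $K$ ordinary stages. Hence at most $1+T/K$ returns start before stage $T$. For $T\le\theta$, the alarm rule then allows at most $L(1+T/K)+1$ return stages before $T$. Summing (B.1) gives, for $T\le\theta$,
$$
\Big|\sum_{t<T}r_i^t-Tw(s^*)-\sum_{t<T}\xi_t\Big|\ \le\ \frac{LT}{K}+L+1+2(|S|+1)K.\tag{B.2}
$$
From any other calm position, the same inequality holds with a larger additive constant.

*Step 2: no deviation.* Take $w=u_i$. Since $\lambda=1/(K+1)$, the recursion for discounted payoffs says that $(\xi_t)$ is a martingale difference sequence. The strong law and (B.2) prove the assertion about limit points.

To bound the probability of an alarm, consider the process with the alarm disabled. Returns use irreducible chains from a finite family. So there is $c>0$ such that the length $\tau$ of any return, or of its remaining part, satisfies $\mathbb E[e^{2\tau/c}\mid\text{past}]\le2$.

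Let $\tau_1,\tau_2,\dots$ be the lengths of the future returns, where $\tau_1$ is the remaining length if a return is in progress. By Markov's inequality,
$$
\mathbb P\big(\exists j\ge1:\ \tau_1+\dots+\tau_j>Lj/2\big)\le\min\Big\{1,\sum_{j\ge1}(2e^{-L/c})^j\Big\}\le\rho .
$$
Suppose that this event does not occur, and let $J_0$ be the starting value of $J$. Up to the end of the $j$-th of these returns, $D\le L(J_0+j)/2$.

- If no return was in progress at the start, then $J=J_0+j$ once the $j$-th return has begun. All positions are therefore calm.
- Otherwise $J_0\ge1$ and $J=J_0+j-1\ge(J_0+j)/2$, so $D\le LJ$.

The state stays in $C$, so no alarm occurs in either case. This proves (a).

*Step 3: a deviation by player $i$.* Take $w=w_i$. Call an ordinary stage *forbidden* if player 1 uses an action outside $B_C(s^t)$, and let $F$ be the number of such stages.

Since $y$ has full support, there is $\kappa>0$ such that each forbidden stage leads out of $C$ with conditional probability at least $\kappa$. Leaving $C$ raises the alarm and ends the ordinary stages. Therefore $\kappa\,\mathbb E[F]\le1$. At every other ordinary stage, (2.1) shows that $\xi_t$ has nonpositive mean, given the past and the deviator's current action.

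After the alarm, the deviator faces a stationary policy. If $i=2$, the state stays in $C$, and by (2.1) the quantity
$$
r_2^t+K\big(w_2(s^{t+1})-w_2(s^t)\big)
$$
has conditional mean at most $w_2(s^t)\le U_2$. If $i=1$, the quantity
$$
r_1^t+\tfrac{1-\mu}{\mu}\big(w^\circ(s^{t+1})-w^\circ(s^t)\big)
$$
has conditional mean at most $w^\circ(s^t)\le U_1$.

Apply (B.2) up to stage $\min\{T,\theta\}$, and telescope these expressions afterwards. Since $w_i(s^*)\le U_i$, we obtain for all $T$
$$
\sum_{t<T}r_i^t\ \le\ T\Big(U_i+\frac LK\Big)+c'(1+F)+X_T .\tag{B.3}
$$
Here $X$ is a mean-zero martingale with bounded increments, and $c'$ does not depend on $T$ or on the deviation. For $i=1$, (B.3) also holds from an initial state outside $C$, where $\theta=0$.

Almost surely $F<\infty$ and $X_T/T\to0$, which proves (b). Finally, (a) gives $V_i\ge g_i-L/K-\rho$, and the bound on the gap follows. ∎

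**Proof of Lemma 4.2.** The kernels $P$ and $\hat P$ have the same support, so the two games have the same territories.

Best-reply values and zero-sum values are obtained by taking maxima and minima over stationary policies. By Lemma 3.1, they differ between the two games by $O(\eta)$, uniformly in the discount rate. The same holds for the restricted games, and $|\hat M-M|=O(\eta)$.

Replacing $y'$ by $y$ changes any $\lambda$-discounted payoff by at most $\lambda$. Indeed, the two plays can be coupled so that they have differed by stage $t$ with probability at most $(t+1)\lambda^2$, and
$$
\sum_{t\ge0}\lambda(1-\lambda)^t(t+1)\lambda^2=\lambda .
$$

Write $f_i=\hat u_i^\lambda(\cdot\,;x,y')$. Because $(x,y')$ is an equilibrium of $\hat{\mathcal G}_C$, the function $f_i$ is also player $i$'s best-reply value there. Hence $u_i$ and $w_i$ are both within $O(\eta+\lambda)$ of $f_i$ on $C$. It follows that $w_1(s^*)-g_1=O(\eta+\lambda)$. Since $s^*$ maximizes $f_2$, also $U_2-g_2=O(\eta+\lambda)$.

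It remains to compare $w^\circ$ with $g_1$. An equilibrium payoff is at least the zero-sum value. The choice of $C$ and Lemma 3.2 therefore give
$$
f_1(s^*)\ \ge\ \min_{s\in C}\hat v_C^\lambda(s)\ \ge\ M-O(\eta+\lambda).
$$
The choice of $y^\circ$ gives
$$
\max_sw^\circ(s)\ \le\ \max_s\hat v^\mu(s)+O(\eta)\ \le\ M+O(\eta+\lambda).
$$
Thus $U_1-g_1=O(\eta+\lambda)$. ∎

**Proof of Lemma 4.3.**

*Concentration.* Consider a run of length $\ell$ in period $k$. Center each observation at its conditional mean, given the action actually played. By Azuma's inequality, a given coordinate of a centered sum $Y_j(s,a)$ exceeds $\sqrt{k\ell}$ in absolute value with probability at most $2e^{-k/2}$. A period contains $O(k)$ runs. By the Borel–Cantelli lemma, almost surely all these coordinates are at most $\sqrt{k\ell}$ in all late periods. We work on this event. For both run lengths, $\sqrt{k\ell}=o(\ell)$.

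*Coverage.* Suppose that, in a run, the joint action played is a fixed function $\phi(a)$ of the scheduled action $a$. Let $n(s)=\sum_an(s,a)$. Then
$$
n(s,a)\ge\frac{n(s)}{|A|}-1,\qquad n(s')\ge P(s'\mid s,\phi(a))\,n(s,a)-\sqrt{k\ell}-1 .
$$
Some state has $n(s)\ge\ell/|S|$. Let $W$ be the set of states reachable from it under the actions in $\phi(A)$, including that state itself. Iterating the two inequalities along paths of length less than $|S|$ gives a constant $c_1>0$ such that, for large $k$,
$$
n(s,a)\ge c_1\ell\qquad\text{for all }s\in W,\ a\in A.\tag{B.4}
$$

*Proof of (a).* In exploration, $\phi$ is the identity. So $W$ is closed and contains a closed class. By (B.4), the play visits this class $S^*$, and it never leaves afterwards. In all later periods $W=\hat S=S^*$.

By (B.4), all estimation errors are then $O(\sqrt{k/\ell}+2^{-k})=O(k2^{-k/2})$. Transitions of probability zero are almost surely never observed. The positive entries of $P$ are bounded below, so their relative errors have the same order.

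*Proof of (b).* In a late signalling run, sampling error and estimation error together contribute at most
$$
k^{3/2}+O(k^32^{-k/2})<2k^{3/2}
$$
to the test statistic. If the bit is 0, or if $i$ does not influence $j$ on $S^*$, then $q_j(s,\phi(a))=q_j(s,a)$ on $S^*\times A$. Player $j$ therefore decodes 0.

Suppose that the bit is 1 and that $i$ influences $j$ on $S^*$. Then $i$ also influences $j$ on $W$. Otherwise the transitions from $W$ would not depend on $a_i$, so $W$ would be closed and hence equal to $S^*$, a contradiction.

Thus $q_j(s,\phi(a))\ne q_j(s,a)$ for some $s\in W$ and $a\in A$. By (B.4), the statistic for this pair is at least $c_2k^2-2k^{3/2}$ for a constant $c_2>0$. For large $k$, player $j$ decodes 1. ∎

## Appendix C Proof of Section 5

**Proof of Theorem 5.1.** Consider $\operatorname{Plan}(\mathcal G,K,\lceil\sqrt K\rceil)$ as $K\to\infty$. Choose a subsequence of these plans, indexed by $\nu=1,2,\dots$, with a common territory $C$ and with payoff vectors converging to some $g$. By Lemma 4.2 with $\eta=0$, their bounds $U_i$ also converge to $g_i$.

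Take expectations in (B.3). Also take expectations in (B.2) at the stage $\min\{T,\theta\}$, with $w=u_i$, using Proposition 4.1(a) and the nonnegativity of rewards. This yields horizons $T_\nu$ and numbers $\varepsilon_\nu\to0$ such that the first $T_\nu$ stages of plan $\nu$ have two properties.

- If nobody deviates and the initial state is in $C$, player $i$'s expected average reward is at least $g_i-\varepsilon_\nu$.
- Under any strategy of player $i$, with the opponent following the plan, it is at most $g_i+\varepsilon_\nu$. This holds from every state of $C$ for $i=2$, and from every state of $S$ for $i=1$.

Define $\sigma$ in consecutive blocks. A block of type $\nu$ runs plan $\nu$ for $T_\nu$ stages, with all bookkeeping reset at its start, including the alarm. Use the types in increasing order, each finitely often. Repeat each type often enough that the $b$-th block has length $\ell_b\le T_1+b^{1/4}$.

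Unless player 1 deviates, she always plays in $B_C$, so every block starts in $C$. The two bounds therefore hold for each block, conditionally on the past.

The block rewards minus their conditional means are martingale differences bounded by $\ell_b$. Since $\sum_b\ell_b^2/b^2<\infty$, their partial sums are almost surely $o(b)$, and hence negligible compared with the elapsed time. The last incomplete block is also negligible. As $\varepsilon_\nu\to0$, this proves (a) and (b). The bounds on the conditional means do not depend on the deviation, which proves (c). ∎

**Proof of Theorem 5.2.** Work on the event of Lemma 4.3. No deviation can leave $S^*$, so payoffs and gaps at states of $S^*$ may be computed in the game restricted to $S^*$. Let $\mathcal T$ consist of the play phases of all sufficiently late periods, without the stages spent reaching the territory. Stages of period $k$ satisfy $t=\Theta(2^k)$ for large $k$.

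*Case 1: each player influences the other on $S^*$.* For large $k$, both players hold the same estimated game and compute the same plan. Its parameters are $K=\lceil2^{k/2}/k\rceil$ and $L=k^2$. By Lemmas 4.2 and 4.3,
$$
\max_i(U_i-g_i)=O(k2^{-k/2}).
$$
Conditionally on the players holding a common plan for the restricted game, each of the following events fails with a probability that is summable in $k$.

- The territory is reached within $k^2$ stages. This holds because uniform play is irreducible on $S^*$.
- All subsequent positions in the phase are calm. This is Proposition 4.1(a).
- The martingale $\sum_t\xi_t$ for $w=u_i$ ends the phase with absolute value at most $(K+1)\sqrt{k2^k}$. This is Azuma's inequality.

By the Borel–Cantelli lemma, all three hold in all late periods. For $t\in\mathcal T$ in period $k$, Proposition 4.1 now gives
$$
\operatorname{Gap}(s^t,\sigma^t)\le O(k2^{-k/2})+\frac{2L}{K}+4e^{-k^2/c}=O(k^32^{-k/2}).
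$$
This is (b). By (B.2), the average of $r_i^t$ over the play phase is $g_i+O(k^{-1/2})$. By Proposition 4.1(a), $|V_i(s^t,\sigma^t)-g_i|\le L/K+\rho$.

*Case 2: some player $i$ does not influence the other player $j$ on $S^*$.* Then $j$ faces a communicating Markov decision process on $S^*$, whatever $i$ does. Its optimal average reward is independent of the initial state, and its average-reward optimality equation has a solution [23, Chapters 8–9]. By this equation and the martingale strong law, no strategy gives $j$ a larger value of $V_j^+$.

Some optimal deterministic stationary policy has a single recurrent class. To obtain one, keep a recurrent class of any optimal deterministic stationary policy and route all other states towards it.

There are finitely many such policies with one recurrent class, and their estimated average rewards converge to the true ones. Hence $j$'s solo policy is exactly optimal in all late periods, and by Lemma 4.3 she plays it.

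If $j$ does not influence $i$, the same argument applies to $i$. Otherwise $i$ decodes $j$'s table and computes her policy correctly. For large $k$, she plays an exact one-stage best reply at every state. She cannot affect the transitions, so this is optimal.

Thus the gap is zero in all late periods. The resulting chain has a single recurrent class and belongs to a finite family. Its Poisson equation, Azuma's inequality and the Borel–Cantelli lemma show that each player's average of mean rewards over the phase is within $O(\sqrt{k2^{-k}})$ of her long-run payoff.

*Conclusion.* In both cases, Azuma's inequality shows that replacing $r_i^t$ by $\tilde r_i^t$ changes the phase average by $O(\sqrt{k2^{-k}})$, almost surely for large $k$. This proves (c).

A late period $k$ contains $O(2^k/k+k^3)$ stages outside $\mathcal T$. Summing over periods proves (a). ∎

**Proof of Theorem 5.3.** Multiply all rewards by 4, so that the host receives $3+a_i$, the guest 1 and the outsider 0. We use two facts.

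- A host who plays 0 forever remains the host and receives 3 at every stage.
- A guest who plays 0 forever remains the guest and receives 1 at every stage.

Represent each $\sigma_i$ as a deterministic function of player $i$'s observations and a private random seed. The seeds may have any joint law. We use the same seeds for the play of $\sigma$ and for each unilateral deviation. All events below refer to the play of $\sigma$.

*Predicting the recurrent states.* Let $Z$ be the set of states visited infinitely often, and fix a small $\delta>0$. The variable $Z$ takes finitely many values and is determined by the sequence of states. So there are a stage $t_0$ and a function $Z_0$ of $(s^0,\dots,s^{t_0})$ such that the event
$$
E=\{Z_0=Z\text{ and }s^t\in Z\text{ for all }t\ge t_0\}
$$
has probability at least $1-\delta$. Put $E_z=E\cap\{Z_0=z\}$.

We define one deviation for each player. She follows $\sigma$ before stage $t_0$ and then computes $z=Z_0$. She continues to follow $\sigma$ unless $\mathbb P(E_z)>0$ and one of the cases below instructs otherwise. On $E_z$, a player who receives no instruction generates the original play, so her gain is zero. In each case we bound the sum of the three unilateral gains, conditionally on $E_z$.

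*Case 1: $z$ contains states with two different hosts.* Choose two such hosts. Each waits for the first stage $t\ge t_0$ at which she is the host, and then plays 0 forever. On $E_z$, each deviation eventually yields 3 per stage. Under $\sigma$, two players together receive at most 5 per stage. The total gain is at least 1.

*Case 2: $z=\{(i,j),(i,l)\}$.* Each of $j$ and $l$ waits for the first stage $t\ge t_0$ at which she is the guest, and then plays 0 forever. On $E_z$, each deviation eventually yields 1 per stage. Under $\sigma$, these two players together receive exactly 1 per stage from $t_0$ on. The total gain is at least 1.

*Case 3: $z=\{(i,j)\}$.* Let
$$
\alpha=\sup_{t\ge t_0}\mathbb P(a_i^t=1\mid E_z).
$$
Under $\sigma$ and given $E_z$, at each stage $t\ge t_0$ the host's expected reward is at most $3+\alpha$ and the guest's reward is 1.

The host deviates by playing 1 from $t_0$ on. On $E_z$, the guest plays 0 at every stage $t\ge t_0$ under $\sigma$, because playing 1 changes the state. While she plays 0, her observations do not depend on the host's action. By induction on $t$, she also plays 0 forever against the deviation. The host thus receives 4 per stage and gains at least $1-\alpha$. If $\alpha\le1/3$, nobody else deviates, and the total gain is at least $2/3$.

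If $\alpha>1/3$, choose $t_1\ge t_0$ with $\mathbb P(a_i^{t_1}=1\mid E_z)\ge\alpha-\delta$. The guest deviates by playing 1 at stage $t_1$ and 0 afterwards. On $E_z\cap\{a_i^{t_1}=1\}$, she becomes the host and receives 3 forever. Her rewards are nonnegative otherwise, so she gains at least $3(\alpha-\delta)-1$. The total gain is at least $2\alpha-3\delta\ge2/3-3\delta$.

*Summing the gains.* These cases cover all nonempty sets $z$. In each of them, the deviators' rewards are bounded below by eventually constant sequences, and the conditional expectation of their total reward under $\sigma$ is bounded above at every stage $t\ge t_0$. The stated gains therefore hold for $V_i$, by superadditivity of the lower limit and Fatou's lemma. By dominated convergence, they also hold for the expected $T$-stage averages, up to an error that vanishes as $T\to\infty$.

Outside $E$, each player loses at most 4. Hence the three gains sum to at least
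$$
(1-\delta)\Big(\frac23-3\delta\Big)-12\delta ,
$$
with the same vanishing error in the $T$-stage case. Some player gains at least a third of this amount. Letting $\delta\to0$ and dividing the rewards by 4 gives $\frac23\cdot\frac13\cdot\frac14=\frac1{18}$ in both assertions. ∎
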